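\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\J}{\mathcal J}
\newcommand{\Ec}{\mathcal E}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dd}{\,\mathrm d}

\title{A square-root law for time marching in hybrid FEM-PINN methods\\ for linear conservative equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time marching and causal weights are the standard remedies for the failure of physics-informed neural networks over long times. Their success is usually attributed to easier optimization. We show that they help even when the optimization is perfect, and we determine by how much. We study the hybrid FEM-PINN ansatz (continuous finite elements in time, a neural network in space) for $u_t+Au=0$ with $A$ skew-adjoint. The squared residual is integrated exactly in time, and a mild condition relates the time mesh to the loss weights. For any architecture, every stationary point of this loss obeys an exact dissipation identity, and the errors of successive time segments add in squares. For $K$ segments on $[0,T]$ and solutions of bounded Barron cost, two-layer networks of width $M$ that minimize the loss with weight decay have squared error $O((K+T^2/K)/M)$, up to time discretization and sampling terms. A transport problem shows that the resulting width $T^2/K$, for $K\le T$, is necessary for periodic ridge networks. For the usual convection benchmark we obtain a two-sided law for every hidden layer. If the layer resolves the solution to accuracy $\delta$ and the time mesh is fine, the approximation stays accurate for a time of order $\delta^{-1}$ with one segment, and of order $\delta^{-2}$ with segments of fixed length.
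\end{abstract}

\section{Introduction}
Transport, wave propagation and quantum dynamics are described by evolution equations that conserve an $L^2$ norm. Following their solutions over many periods is a classical test of a numerical method. Physics-informed neural networks (PINNs) \cite{raissi} are attractive for such problems in high dimension, but on long intervals they often return a function that starts correctly and then fades away. The common remedies are to train on one time segment after another, or to give early times a much larger weight in the loss. Feng, Shangguan, Tang and Wan \cite{feng} combine time marching with a hybrid of finite elements in time and a network in space, and they observe that the effectiveness of marching has not been concretely justified. This paper gives a justification for linear conservative equations. The tensor product form of their ansatz is what makes the argument work.

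\subsection{Related work}
We recall what is known about the effect of the time horizon on residual minimization.

\paragraph{Time marching and causal training:}
Training segment by segment was proposed in \cite{wight,krish,mattey}, and causal weights in \cite{causal}. In \cite{krish,causal} the failure of global training is traced to the optimizer, and \cite{rohrhofer} studies the attraction of training to fixed points of the dynamics. In \cite{cipinn} a causal architecture is motivated by an energy estimate in which early residuals count more than late ones. For a conservative equation, however, the sharp energy estimate treats all times equally.

\paragraph{Error bounds:}
The usual analysis bounds the error by the accumulated residual; see \cite{deryck} for global training and \cite{zhang} for sequential training. A residual of size $\delta$ then gives an error of order $T\delta$, whether or not one marches. For space--time random features, the bounds for block time marching in \cite{rfm} grow exponentially with the number of blocks, which favors the global formulation. Residuals are summed in squares in \cite{munoz}, but for coercive problems and with the inverse of the coercivity constant as a factor. None of these results shows that marching is more accurate than global minimization.

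\paragraph{Least-squares methods:}
Dispersion analysis shows that least-squares discretizations of wave problems are dissipative \cite{gmo}. In model reduction, Parish and Carlberg \cite{parish} minimize the residual over time windows in a fixed spatial subspace. They observe numerically that longer windows reduce the residual but need not reduce the error. Our results prove such an effect and give its size.

\paragraph{Hybrid strategies:}
Gu and Ng \cite{gu} expand the solution in orthogonal polynomials in time, with network coefficients, and \cite{feng} uses finite elements instead. The error analysis of \cite{feng} concerns the heat equation on one segment. Its constants depend on $T$, and its network and sampling terms grow with the number of time elements.

\subsection{Our contribution}
The hybrid ansatz is, up to interpolation, closed under multiplication by functions of time. To see the consequence, let time be continuous and let $U$ be stationary for $\int_0^T\|r\|^2\dd t$, where $r=U_t+AU$ and $A$ is skew-adjoint. The variations $\vartheta(t)U$ give $\int(\vartheta\|r\|^2+\vartheta'\ip rU)\dd t=0$. Since $2\ip rU=\frac{\mathrm d}{\mathrm dt}\|U\|^2$, this means
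\[
\frac{\mathrm d^2}{\mathrm dt^2}\|U\|^2=2\|r\|^2,\qquad \frac{\mathrm d}{\mathrm dt}\|U\|^2\Big|_{t=T}=0 .
\]
A residual of size $\delta$ therefore removes an energy $T^2\delta^2$. With $K$ equal segments it removes only $T^2\delta^2/K$. We turn this observation into the following results for the loss \eqref{loss}, under the mesh condition \eqref{mesh}.
\begin{itemize}
\item \emph{Dissipation and error accumulation.} For any architecture and polynomial degree, every stationary point obeys an exact dissipation identity (Theorem \ref{thm:diss}). Without weight decay, its squared error is at most $60$ times the sum of the squared best approximation errors on the segments (Theorem \ref{thm:squares}). No CFL condition is needed.
\item \emph{The width needed for a given horizon.} For solutions of bounded Barron cost and $K\le T$, width $O(T^2/K)$ gives a fixed accuracy, provided that the time mesh is fine and the sample is large. This holds for trained two-layer networks with weight decay and, with exact spatial integration, for one random hidden layer shared by all segments (Theorem \ref{thm:trained}). The order is optimal for periodic ridge networks (Theorem \ref{thm:lower}). In the worst case, width $M$ reaches $T\asymp\sqrt M$ without marching and $T\asymp M$ with marching.
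\item \emph{A law for every hidden layer.} For the convection benchmark of \cite{krish,feng}, and for other periodic flows, accuracy is lost at $T\asymp\sqrt K/\delta$. Here $\delta$ is the approximation error of the hidden layer, the time mesh is fine, and each segment contains at least two periods (Theorem \ref{thm:conv}).
\item \emph{Causal weights.} For a frozen hidden layer, halving the weight $K-1$ times gives the same bound as using $K$ segments. On the example of Theorem \ref{thm:lower}, one segment can reach $T\asymp M$ only with exponentially small weights.
\end{itemize}

Several ingredients are classical. Testing with the approximation itself gives norm stability of sequential training in \cite{zhang}. Energy arguments that gain half an order are familiar from discontinuous Galerkin methods \cite{jp}. Our exchange of one neuron adapts the greedy argument of Jones and Barron \cite{jones,barron}. The reduction of a quadratic loss by frequent restarts resembles the quantum Zeno effect \cite{zeno}.

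Section \ref{sec:pre} describes the method. Section \ref{sec:err} contains the dissipation identity and the error estimates. Section \ref{sec:ex} proves matching lower bounds and treats a nonlinear example. We conclude in Section \ref{sec:con}, and two proofs are deferred to the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Model problem}
Let $H=L^2(\Omega)$ be a real space of scalar or vector valued functions on a probability space, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. We consider a solution $u\in C^1([0,T];H)\cap C([0,T];D(A))$ of
\begin{equation}\label{pde}
Lu:=u_t+Au=0,\qquad u(0)=u_0 .
\end{equation}
Here $A$ is a closed, time-independent linear operator, and its domain $D(A)$ includes the boundary conditions. We assume that, for some $\mu\ge0$,
\begin{equation}\label{assA}
0\le\ip{Av}v\le\mu\|Av\|^2,\qquad v\in D(A).
\end{equation}
The main case is a skew-adjoint $A$, for which $\mu=0$. It includes incompressible transport and the acoustic, Maxwell and Schr\"odinger equations. The upper bounds also allow $\mu>0$. For example, $A=\beta\partial_x-\nu\partial_x^2$ on the circle satisfies \eqref{assA} with $\mu=\nu/\beta^2$, so these bounds are uniform as $\nu\to0$.

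\subsection{The hybrid FEM-PINN method}
Divide a segment $I=[a,b]$ into elements $E$ of lengths $h_E\le h$, whose endpoints we call nodes. Let $S$ be the space of continuous piecewise polynomials of degree $p\ge1$, with basis $\{\phi_i\}$. The ansatz of \cite{feng} is $U=\sum_i\omega_i(x;\theta)\phi_i(t)$, where the $\omega_i$ are the outputs of a network with a linear last layer. If $\sigma_1,\dots,\sigma_M$ are the outputs of the last hidden layer, then
\begin{equation}\label{ansatz}
U(x,t)=\sum_{m=1}^Mc_m(t)\sigma_m(x),\qquad c_m\in S .
\end{equation}
We assume that $\sigma_m\in D(A)$ and write $V=\operatorname{span}\{\sigma_m\}$, so that $U\in S\otimes V$.

Given an initial value $g$ and a weight $w>0$ that is constant on each element, the loss is
\begin{equation}\label{loss}
\J(U)=\|U(a)-g\|^2+\int_Iw\,\|LU\|^2\dd t .
\end{equation}
The Gauss rule with $p+1$ points per element evaluates the integral exactly. Thus \eqref{loss} is a collocation loss with quadrature weights. It is also a Galerkin loss with orthonormal discontinuous test functions of degree $p$. We do not treat the variants in \cite{feng} with $C^1$ elements, or with exactly as many temporal equations as unknowns.

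We allow a weight decay of strength $\alpha\ge0$ on the last layer, so that the training objective is
\begin{equation}\label{objective}
\J(U)+\alpha\sum_{m=1}^M|c_m|_w^2,\qquad |c|_w^2=c(a)^2+\int_Iw\,(c'^2+c^2)\dd t .
\end{equation}
The inner product of $|\cdot|_w$ is denoted by $(\cdot,\cdot)_w$. We call $U$ \emph{output-optimal} if its coefficients $c_m$ minimize \eqref{objective} while the $\sigma_m$ are held fixed. This is a linear least-squares problem. Hence every stationary point of the training problem is output-optimal, for any depth and activation function. Half the derivative of $\J$ is
\[
\J'(U;z)=\ip{U(a)-g}{z(a)}+\int_Iw\,\ip{LU}{Lz}\dd t .
\]
Spatial integrals are exact except in Theorem \ref{thm:trained}(a).

\subsection{Time marching and causal weights}
Let $0=T_0<\dots<T_K=T$. Time marching computes $U_k$ on $I_k=[T_{k-1},T_k]$ from $g=U_{k-1}(T_{k-1})$, starting with $g=u_0$. Global training is the case $K=1$. Each segment has its own spaces $S_k$ and $V_k$. We write $U$ for the resulting piecewise function and put
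\[
r=LU,\qquad e=U-u,\qquad \err=\max_k\max_{t\in I_k}\|U_k(t)-u(t)\| .
\]
On each segment $[a,b]$ we define
\begin{equation}\label{memory}
\chi(t)=1+\int_a^t\frac{\mathrm ds}{w(s)},\qquad \Lambda(t)=w(t)\chi(t).
\end{equation}
We call $\Lambda$ the \emph{memory} of the loss. For a constant weight, $1/w$ is the usual penalty on the initial condition and $\Lambda=w+t-a$. Throughout the paper we assume
\begin{equation}\label{mesh}
\max\{h_E,\;6(p+1)\mu\}\le\Lambda\quad\text{on every element }E .
\end{equation}

Two choices are of particular interest. In both, $\Delta=T/K$.
\begin{itemize}
\item \emph{Standard marching} uses $K$ segments of length $\Delta$ and $w=\Delta$.
\item \emph{Dyadic causal weights} use one segment, made of $K$ blocks of elements of total length $\Delta$ each, and $w=2^{1-k}\Delta$ on the $k$th block. Then $\chi=2^{k-1}$ at the left end of that block.
\end{itemize}
The two choices have the same memory, and $\Delta\le\Lambda\le2\Delta$. Both satisfy \eqref{mesh} automatically when $\mu=0$.

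\section{Error analysis}\label{sec:err}

\subsection{A multiplier in the time direction}
We would like to use $\chi U$ as a variation, but its degree is $p+1$. We remove its leading term in a way that keeps the calculation exact. Let $P_j$ be the Legendre polynomials transplanted to an element $E$. For $z=\sum_{j=0}^pz_jP_j$ define, on $E$,
\begin{equation}\label{X}
\Pi z=z_pP_p,\qquad Xz=\chi z-\frac{z_p}{w}\,q_E,\qquad q_E=\frac{h_E}2\,\frac{p+1}{2p+1}\,(P_{p+1}-P_{p-1}).
\end{equation}
Thus $Xz$ is the Gauss--Lobatto interpolant of $\chi z$.

\begin{lemma}\label{lem:X}
Let $z$ be a polynomial of degree at most $p$ on $E$, with values in a Hilbert space.
\begin{enumerate}
\item[(i)] $Xz$ has degree at most $p$ and equals $\chi z$ at the endpoints of $E$. In particular, $X$ maps $S\otimes V$ into itself.
\item[(ii)] If $z$ has values in $D(A)$, then
\[
\Pi Lz=A\Pi z,\qquad wL(Xz)=wX(Lz)+z-(p+1)\Pi z .
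\]
\item[(iii)] We have
\[
\frac23\int_E\Lambda\|z\|^2\le\int_Ew\ip z{Xz}\le\frac43\int_E\Lambda\|z\|^2,\qquad
\int_E\frac{\|wXz\|^2}\Lambda\le\frac{25}9\int_E\Lambda\|z\|^2 .
\]
\item[(iv)] For $c\in S$ we have $(c,Xc)_w\ge\frac12|c|_w^2$. If $w\equiv b-a$, then also $|Xc|_w\le5|c|_w$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:X}.
\end{proof}

For a node $s\in[a,b]$, let $X_sz$ equal $Xz$ on $[a,s]$ and $\chi(s)z$ on $[s,b]$. Then $X_b=X$, and $X_s$ also preserves $S\otimes V$. Since $\chi(a)=1$, part (ii) gives, for $z\in S\otimes D(A)$,
\begin{equation}\label{key}
\J'(U;X_sz)=\ip{U(a)-g}{z(a)}+\int_a^s\ip r{wXLz+z-(p+1)\Pi z}\dd t+\chi(s)\int_s^bw\ip r{Lz}\dd t .
\end{equation}

\subsection{Numerical dissipation}
\begin{theorem}\label{thm:diss}
Let $A$ be skew-adjoint and let $U$ be output-optimal on $[a,b]$. Then
\begin{equation}\label{identity}
\|g\|^2-\|U(b)\|^2=\|U(a)-g\|^2+2\int_a^bw\ip r{Xr}\dd t+2\alpha\sum_m(c_m,Xc_m)_w ,
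\end{equation}
and each term on the right is nonnegative. If $U$ is output-optimal on every segment, then
\begin{equation}\label{budget}
\frac43\int_0^T\Lambda\|r\|^2\dd t\le\|u_0\|^2-\|U(T)\|^2\le2\|u_0\|\,\err .
\end{equation}
\end{theorem}
\begin{proof}
Varying each $c_m$ in the direction $Xc_m$ gives $\J'(U;XU)=-\alpha\sum_m(c_m,Xc_m)_w$. We evaluate the left side by \eqref{key} with $z=U$ and $s=b$. Skewness and Lemma \ref{lem:X}(ii) give
\[
2\int_a^b\ip rU=\|U(b)\|^2-\|U(a)\|^2,\qquad \int_a^b\ip r{\Pi U}=\int_a^b\ip{A\Pi U}{\Pi U}=0 .
\]
Also $2\ip{U(a)-g}{U(a)}=\|U(a)\|^2-\|g\|^2+\|U(a)-g\|^2$. This proves \eqref{identity}, and the signs follow from Lemma \ref{lem:X}(iii) and (iv). Summing over the segments gives the first inequality in \eqref{budget}. The second holds because $\|u_0\|-\err\le\|U(T)\|\le\|u_0\|$.
\end{proof}

Inequality \eqref{budget} bounds the error from \emph{below} by the residual. Any residual that the network cannot remove destroys energy, at a rate proportional to the memory of the loss.

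\subsection{Error estimate for an arbitrary hidden layer}
On a segment $[a,b]$ we measure how well $v\in S\otimes D(A)$ approximates the exact solution by
\begin{equation}\label{Edef}
\Ec(v)^2=\|v(a)-u(a)\|^2+\int_a^b\Big(\Lambda\|L(v-u)\|^2+\frac{\|v-u\|^2+(p+1)^2\|\Pi v\|^2}\Lambda\Big)\dd t .
\end{equation}
If $v$ interpolates a function that is smooth in time, then $\Pi v=O(h^p)$.

\begin{lemma}\label{lem:local}
For any $U,v\in S\otimes D(A)$ and any node $s\in[a,b]$,
\begin{equation}\label{local}
\begin{aligned}
&\|e(s)\|^2+\frac12\|U(a)-g\|^2+\frac12\int_a^s\Lambda\|r\|^2\dd t\\
&\qquad\le\|g-u(a)\|^2+10\,\Ec(v)^2+2\J'\big(U;X_s(U-v)\big).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Put $j=U(a)-g$, $\eta=v-u$ and $\rho=wXLv+\eta-(p+1)\Pi v$. Formula \eqref{key} with $z=U-v=e-\eta$ reads
\[
\begin{aligned}
\J'(U;X_sz)={}&\ip j{e(a)-\eta(a)}+\int_a^s\Big(\ip re+w\ip r{Xr}-(p+1)\ip r{\Pi U}-\ip r\rho\Big)\dd t\\
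&+\chi(s)\int_s^bw\ip r{r-Lv}\dd t .
\end{aligned}
\]
We bound the terms from below. Since $j=e(a)-(g-u(a))$,
\[
2\ip j{e(a)-\eta(a)}\ge\|e(a)\|^2-\|g-u(a)\|^2+\tfrac12\|j\|^2-2\|\eta(a)\|^2 .
\]
Since $r=Le$, assumption \eqref{assA} gives $2\int_a^s\ip re\ge\|e(s)\|^2-\|e(a)\|^2$. By \eqref{assA}, \eqref{mesh} and $\Pi r=A\Pi U$,
\[
(p+1)\int_a^s\ip r{\Pi U}=(p+1)\int_a^s\ip{A\Pi U}{\Pi U}\le(p+1)\mu\int_a^s\|r\|^2\le\frac16\int_a^s\Lambda\|r\|^2 .
\]
Together with Lemma \ref{lem:X}(iii) and $2\ip r\rho\le\frac12\Lambda\|r\|^2+2\|\rho\|^2/\Lambda$, this gives
\[
2\int_a^s\Big(w\ip r{Xr}-(p+1)\ip r{\Pi U}-\ip r\rho\Big)\ge\frac12\int_a^s\Lambda\|r\|^2-2\int_a^s\frac{\|\rho\|^2}\Lambda .
\]
We have $Lv=L(v-u)$. By Lemma \ref{lem:X}(iii) and the Cauchy--Schwarz inequality, $\int_a^s\|\rho\|^2/\Lambda$ is at most $\frac{25}9+2<5$ times the part of the integral in \eqref{Edef} over $[a,s]$. Finally, on $[s,b]$ we have $\chi(s)w\le\Lambda$ and $2\ip r{r-Lv}\ge-\frac12\|Lv\|^2$. Adding these estimates proves \eqref{local}.
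\end{proof}

The coefficient of the inherited error $\|g-u(a)\|^2$ is exactly one, and there is no cross term between this error and $\Ec(v)$. This leads to the following estimate.

\begin{theorem}\label{thm:squares}
Let $\alpha=0$ and let $U$ be output-optimal on every segment. Then, for any hidden layers,
\[
\err^2\le60\sum_{k=1}^K\ \inf_{v\in S_k\otimes V_k}\Ec_k(v)^2 ,
\]
where $\Ec_k$ is \eqref{Edef} on $I_k$.
\end{theorem}
\begin{proof}
Let $Z=10\sum_k\inf\Ec_k^2$. For $v\in S_k\otimes V_k$ the last term in \eqref{local} vanishes. Apply \eqref{local} on a given segment $[a,b]$, and at the right endpoint of each earlier segment. This gives $\|e(s)\|^2+\frac12\int_a^s\Lambda\|r\|^2\le Z$ at every node $s$. If $t$ lies in the element $E$ with left endpoint $s$, then \eqref{assA} and \eqref{mesh} give
\[
\|e(t)\|\le\|e(s)\|+\int_E\|r\|\le\|e(s)\|+\Big(\int_E\Lambda\|r\|^2\Big)^{1/2}\le(1+\sqrt2)\sqrt Z .\qedhere
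\]
\end{proof}

Only the exact solution has to be approximable. No regularity is required of the perturbed initial values that marching produces.

\begin{remark}
The hybrid structure cannot be dropped. Take $A=0$, $u\equiv1$, unit segments, $w=1$, and the space--time trial space spanned by $1+\delta(t-a)$, where $0<\delta\le\frac12$. This function has $\Ec=O(\delta)$. Minimizing \eqref{loss} multiplies $g$ by $(1+\delta)/(1+\delta^2)$ on each segment. The error then grows exponentially and is of order one at $T\asymp\delta^{-1}$.
\end{remark}

\subsection{Error estimates for two-layer networks}
To obtain an a priori bound we must show that training finds a good hidden layer. Let $\D\subset D(A)$ be a set of neurons such that $\sigma$ and $A\sigma$ are defined pointwise and satisfy $|\sigma|\le1$ and $|A\sigma|\le1$. A neuron with large inner weights is rescaled to meet these bounds.

We say that $u$ has \emph{Barron cost at most $B$} on an interval $I$ if there is a random pair $(\xi,\sigma)\in C^{p+1}(I)\times\D$, with $\sigma$ strongly measurable in the graph norm, such that
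\begin{equation}\label{barron}
u(t)=\E[\xi(t)\sigma]\quad(t\in I),\qquad \E\|\xi\|_{C^{p+1}(I)}^2\le B^2 .
\end{equation}

The empirical objective is \eqref{objective} with $\ip\cdot\cdot$ replaced by the average $\ip\cdot\cdot_{N_r}$ over $N_r$ spatial points. The same points are used on all segments. Their quality is measured by
\[
\zeta=\sup\big\{|\ip\varphi\psi_{N_r}-\ip\varphi\psi|:\ \varphi,\psi\in\D\cup A\D\cup\{u_0\}\big\},
\]
and exact integration corresponds to $\zeta=0$.

We call $U$ \emph{$\varepsilon$-exchange-optimal} if it is output-optimal and no replacement of one pair $(c_m,\sigma_m)$ by an element of $S\times\D$ lowers the objective by more than $\varepsilon$. Global minimizers have this property. For $\varepsilon>0$ it is reached after finitely many exchanges, each followed by a linear solve, because the objective is nonnegative.

\begin{theorem}\label{thm:trained}
Consider standard marching with $K$ segments. Let $h\le1$ and $B\ge1$. There is a constant $C_p$, depending only on $p$, with the following properties.
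\begin{enumerate}
\item[(a)] \emph{Trained neurons.} Suppose that $|u_0|\le1$ and that $u$ has Barron cost at most $B$ on each segment. Let $\alpha=\max\{1,100M\zeta\}$. Let each $U_k$ have $M$ neurons from $\D$ and be $\varepsilon$-exchange-optimal for the empirical objective, with $\varepsilon\le B^2/M^2$. Then
\begin{equation}\label{main}
\err^2\le C_pB^2\Big(K+\frac{T^2}K\Big)\Big(\frac1M+h^{2p}+\zeta\Big).
\end{equation}
\item[(b)] \emph{One frozen hidden layer.} Suppose that \eqref{barron} holds on $[0,T]$. Draw $M$ independent copies of $\sigma$ and use them on all segments. Let $U$ be output-optimal, with $\alpha=0$ and exact integration. Then $\E\,\err^2$ satisfies \eqref{main} with $\zeta=0$. The same holds for dyadic causal weights with $K$ blocks.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:trained}.
\end{proof}

For a scalar equation and independent samples, the usual contraction and concentration inequalities \cite{mohri} give $\zeta=O(N_r^{-1/2})$ with high probability whenever $\D$ and $A\D$ have Rademacher complexities of that order. With $K\asymp T$, the bound in (a) then becomes
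\[
\err\lesssim B\sqrt T\,\big(M^{-1/2}+h^p+N_r^{-1/4}\big).
\]
With $K=1$ and $T\ge1$, the factor $\sqrt T$ is replaced by $T$. Part (b) shows that the gain does not come from using new neurons on each segment.

\section{Examples and lower bounds}\label{sec:ex}
We now show that the dependence of the horizon on $K$ belongs to the method and not to the proof. The lower bounds hold for all output-optimal approximations, so a better optimizer cannot avoid them.

\subsection{Convection equation}
The benchmark in \cite{krish,feng} is $u_t+\beta u_x=0$ on the circle, with $u_0=\sin x$ and $0\le t\le1$. After rescaling time, $A=\partial_x$ and $T=\beta$. More generally, we assume that
\begin{equation}\label{periodic}
A\text{ is skew-adjoint},\qquad e^{-2\pi A}=\mathrm{Id},\qquad u_0=\sum_{n\in\mathcal Z}\varphi_n,\qquad A\varphi_n=\mathrm in\varphi_n .
\end{equation}
Here $\mathcal Z\subset\mathbb Z$ is finite and nonempty, $\varphi_n\ne0$, and each $\mathrm in$ with $n\in\mathcal Z$ is a simple eigenvalue of the complexification of $A$. The quality of a hidden layer is
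\[
\delta(V)=\max_{n\in\mathcal Z}\ \min_{\psi\in V+\mathrm iV}\|\varphi_n-\psi\|_A,\qquad \|\psi\|_A=\|\psi\|+\|A\psi\| .
\]
For the benchmark, $\delta(V)$ is comparable to the larger of the $H^1$ distances of $\sin x$ and $\cos x$ from $V$.

\begin{theorem}\label{thm:conv}
Assume \eqref{periodic}. Let $U$ be output-optimal on $K$ segments of length $\Delta=T/K\ge4\pi$, with arbitrary hidden layers. There is a constant $C$, depending only on $A$, $u_0$ and $p$, such that the following hold.
\begin{enumerate}
\item[(a)] If $w$ is constant on each segment, $\alpha\ge0$, and $\delta(V_k)\ge\delta\ge0$ for all $k$, then
\[
\err\ge C^{-1}\min\{1,\;T^2\delta^2/K\}.
\]
\item[(b)] If $w=\Delta$, $\alpha=0$, $h\le1$, and $\delta(V_k)\le\delta$ for all $k$, then
\[
\err^2\le C\,T^2(\delta+h^p)^2/K .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The exact solution is $u(t)=\sum_ne^{-\mathrm int}\varphi_n$.

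(a) We may assume $\err\le\frac12\min_n\|\varphi_n\|$. Let $Y=[t_0,t_0+2\pi]\subset I_k$, fix $n\in\mathcal Z$, and put
\[
\psi=\frac1{2\pi}\int_Ye^{\mathrm int}U(t)\dd t\in V_k+\mathrm iV_k .
\]
Then $\|\psi-\varphi_n\|\le\err$. Hence $\psi=\lambda\varphi_n+\psi^\perp$, with $\psi^\perp\perp\varphi_n$ and $|\lambda|\ge\frac12$. Integration by parts gives
\[
2\pi(A-\mathrm in)\psi=\int_Ye^{\mathrm int}r\dd t-e^{\mathrm int_0}\big(U(t_0+2\pi)-U(t_0)\big).
\]
Duhamel's formula and $e^{-2\pi A}=\mathrm{Id}$ give $\|U(t_0+2\pi)-U(t_0)\|\le\int_Y\|r\|$. Therefore $\|(A-\mathrm in)\psi\|\le\pi^{-1}\int_Y\|r\|$.

The spectrum of $A$ lies in $\mathrm i\mathbb Z$ and the eigenvalue $\mathrm in$ is simple. It follows that
\[
\|\varphi_n-\psi/\lambda\|_A\le2\|\psi^\perp\|_A\le2(2+|n|)\,\|(A-\mathrm in)\psi\| .
\]
Thus $\delta^2\le C\int_Y\|r\|^2$ for every such $Y$. The second half of each segment contains at least $\Delta/(8\pi)$ nonoverlapping intervals $Y$, and $\Lambda\ge\Delta/2$ there. Hence $\int_0^T\Lambda\|r\|^2\ge C^{-1}K\Delta^2\delta^2$, and \eqref{budget} gives the claim.

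(b) Let $\psi_n\in V_k+\mathrm iV_k$ be a best approximation of $\varphi_n$, so that $\|\psi_n\|_A\le2\|\varphi_n\|_A$. Let $v\in S_k\otimes V_k$ be the Gauss--Lobatto interpolant of $\operatorname{Re}\sum_ne^{-\mathrm int}\psi_n$. The standard interpolation estimates, recalled in \eqref{interp}, give
\[
\|v-u\|+\|L(v-u)\|+\|\Pi v\|\le C(\delta+h^p)\quad\text{on }I_k .
\]
Since $\Delta\le\Lambda\le2\Delta$ and $\Delta\ge1$, we get $\Ec_k(v)^2\le C\Delta^2(\delta+h^p)^2$. Now apply Theorem \ref{thm:squares}.
\end{proof}

Fix a sufficiently small tolerance and one hidden layer with $\delta(V)=\delta\ll1$, and let $h^p\le\delta$. With standard marching, the tolerance is met when $T\delta/\sqrt K$ is small and violated when it is large. Global training therefore lasts for a time of order $\delta^{-1}$. With segments of length $4\pi$, the same hidden layer lasts for a time of order $\delta^{-2}$.

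\subsection{High-dimensional linear problem}
Next we match Theorem \ref{thm:trained}. Given $M$, let $J=3M$. For $1\le j\le J$, let $\kappa_j\in\{0,1\}^{d-1}$ consist of a leading $1$, the binary digits of $j$, and the binary digits of $j^2$, each padded to a fixed length. We can take $d\le4+3\log_2(3M)$. For $(x,y)\in\mathbb T\times\mathbb T^{d-1}$, with $\mathbb T=\mathbb R/2\pi\mathbb Z$, consider
\begin{equation}\label{shear}
u_t+\beta(y)\,u_x+u_{y_1}=0,\qquad \beta(y)=1+\frac1J\sum_{j=1}^J\cos(\kappa_j\cdot y),\qquad u_0=\sin x .
\end{equation}
The velocity field is smooth and divergence free, so $A$ is skew-adjoint.

A \emph{periodic ridge neuron} is a function $f(nx+l\cdot y)$, where $(n,l)\in\mathbb Z^d$ and $f\in H^1(\mathbb T)$ is arbitrary. Let $\D$ consist of the sines and cosines of $nx+l\cdot y$, divided by $1+2|n|+|l_1|$. These are periodic ridge neurons with $|\sigma|\le1$ and $|A\sigma|\le1$.

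\begin{theorem}\label{thm:lower}
The solution of \eqref{shear} has Barron cost at most $B_p$ on every interval, where $B_p$ depends only on $p$. Let $U$ be output-optimal on each segment, with at most $M$ periodic ridge neurons per segment. Then, for any segments, any weights and meshes satisfying \eqref{mesh}, and any $\alpha\ge0$,
\begin{equation}\label{lower}
\frac{\err}{\|u_0\|}\ge\min\Big\{\frac12,\ \frac1{72M}\int_0^T\Lambda\dd t\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Barron cost.} With $\Phi(y)=J^{-1}\sum_j\sin(\kappa_j\cdot y)$ and $\mathbf e_1=(1,0,\dots,0)$, the solution is
\[
u=\sin\big(x-t+\Psi(t,y)\big),\qquad \Psi(t,y)=\Phi(y-t\mathbf e_1)-\Phi(y).
\]
Let $\kappa=\pm\kappa_j$ be uniformly distributed on the $2J$ points of $\mathcal K=\{\pm\kappa_j\}$. Then
\[
\mathrm i\Psi=\E\big[\pm(e^{\mp\mathrm it}-1)\,e^{\mathrm i\kappa\cdot y}\big].
\]
Expanding $e^{\mathrm i\Psi}$ in its power series gives
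\[
u=\exp(1)\,\E\operatorname{Im}\big(z(t)\,e^{\mathrm i(x+l\cdot y)}\big).
\]
Here $l$ is a sum of $N$ independent copies of $\kappa$, where $N$ is a Poisson variable of mean one. The function $z$ is $e^{-\mathrm it}$ times the product of the corresponding $N$ factors $\pm(e^{\mp\mathrm it}-1)$. Thus $|l_1|\le N$, and the derivatives of $z$ up to order $p+1$ are bounded by $2^N(N+1)^{p+1}$.

Choose the sine part or the cosine part with probability $\frac12$ each, and normalize the neuron. This gives \eqref{barron} with $\|\xi\|_{C^{p+1}}\le C_p2^N(N+3)^{p+2}$. The second moment of this bound is finite and depends only on $p$.

\emph{A lower bound for the residual.} The vector $\kappa_i+\kappa_j$ determines $i+j$ and $i^2+j^2$, and hence the unordered pair $\{i,j\}$. Consequently a nonzero difference $\kappa_i-\kappa_j$ determines $(i,j)$. The first coordinate distinguishes the forms $\kappa_i+\kappa_j$, $\kappa_i-\kappa_j$ and $-\kappa_i-\kappa_j$. So every nonzero vector has at most two representations $\kappa-\kappa'$ with $\kappa,\kappa'\in\mathcal K$.

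The spectrum of a ridge neuron lies on a line through the origin, which contains at most one frequency of the form $(1,l)$. Hence, on each segment, the Fourier coefficients $\widehat U(t;1,\cdot)$ are supported in a fixed set $\Sigma$ with $|\Sigma|\le M$. For $l\notin\Sigma$,
\[
\widehat r(t;1,l)=\frac{\mathrm i}{2J}\sum_{\kappa\in\mathcal K}\widehat U(t;1,l-\kappa).
\]
Fix $s\in\Sigma$. At most $M$ elements $\kappa\in\mathcal K$ satisfy $s+\kappa\in\Sigma$. At most $2M$ satisfy $s+\kappa\in s'+\mathcal K$ for some $s'\in\Sigma\setminus\{s\}$. At least $2J-3M=J$ elements remain, and for each of them
\[
\widehat r(t;1,s+\kappa)=\frac{\mathrm i}{2J}\,\widehat U(t;1,s).
\]
The frequencies $s+\kappa$ obtained in this way are distinct for distinct pairs $(s,\kappa)$. Let $Q$ be the orthogonal projection onto the frequencies $\pm1$ in $x$. Parseval's identity and conjugate symmetry give
\[
\|r(t)\|^2\ge\frac J{4J^2}\|QU(t)\|^2=\frac{\|QU(t)\|^2}{12M}.
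\]

\emph{Conclusion.} Suppose $\err\le\|u_0\|/2$. Since $Qu=u$, we have $\|QU(t)\|\ge\|u_0\|/2$, and so $\|r(t)\|^2\ge\|u_0\|^2/(48M)$ for almost every $t$. Inserting this in \eqref{budget} proves \eqref{lower}.
\end{proof}

Two consequences follow. First, if $w$ is constant on each of $K$ segments, then
\[
\int_0^T\Lambda\dd t\ge\frac12\sum_k|I_k|^2\ge\frac{T^2}{2K}.
\]
The relative error for \eqref{shear} therefore exceeds $1/10$ whenever $M\le T^2/(15K)$. Conversely, let $K\le T$ and $h^{2p}+\zeta\le1/M$. By Theorem \ref{thm:trained}(a), a width $M\ge C_pT^2/K$ attains this accuracy for every problem with Barron cost at most $B_p$, $|u_0|\le1$ and $\|u_0\|\ge\frac12$. For periodic ridge networks, the worst-case width is thus of exact order $T^2/K$.

Second, on one segment with arbitrary weights we have $\int_0^T\mathrm dt/\Lambda=\log\chi(T)$. The Cauchy--Schwarz inequality gives $\int_0^T\Lambda\ge T^2/\log\chi(T)$. A relative error of at most $1/10$ for \eqref{shear} therefore forces
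\[
1+\int_0^T\frac{\mathrm dt}{w(t)}\ge\exp\Big(\frac{T^2}{8M}\Big).
\]
To reach $T\asymp M$, the weight must become exponentially small in $T$ relative to the weight of the initial condition. By Theorem \ref{thm:trained}(b), dyadic causal weights do reach this horizon.

\subsection{A nonlinear problem}
In continuous time, the dissipation identity extends to $u_t+\mathcal N(u,u)=0$, where $\mathcal N$ is bilinear and $\ip{\mathcal N(v,v)}v=0$. Examples are the periodic inviscid Burgers equation and the incompressible Euler equations. For the latter, $V$ consists of smooth divergence-free fields, and $\mathcal N(v,z)$ is the Leray projection of $v\cdot\nabla z$.

\begin{proposition}
Let $V\subset H$ be finite dimensional, and let $\mathcal N:V\times V\to H$ be as above. Let $w>0$ be constant, and let $U$ be a stationary point in $H^1(0,T;V)$ of $\|U(0)-g\|^2+w\int_0^T\|r\|^2\dd t$, where $r=U_t+\mathcal N(U,U)$. Then
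\[
\|g\|^2-\|U(T)\|^2=\|U(0)-g\|^2+3\int_0^T(w+t)\|r\|^2\dd t+\Big(wT+\frac{T^2}2\Big)\|r(T)\|^2 .
\]
\end{proposition}
\begin{proof}
The Euler--Lagrange equation expresses $U_{tt}$ as a polynomial in $U$ and $U_t$ that is affine in $U_t$. Hence $U$ is smooth on $[0,T]$. Put $\vartheta=t+t^2/(2w)$ and use the variation $z=\vartheta'U+\vartheta U_t$, for which $z(0)=U(0)$. The variation of $r$ is
\[
z_t+\mathcal N(z,U)+\mathcal N(U,z)=\vartheta''U+2\vartheta'r+\vartheta r_t .
\]
Stationarity and an integration by parts in the last term give
\[
\ip{U(0)-g}{U(0)}+\int_0^T\ip rU\dd t+\frac32\int_0^T(w+t)\|r\|^2\dd t+\frac{w\vartheta(T)}2\|r(T)\|^2=0 .
\]
Since $2\ip rU=\frac{\mathrm d}{\mathrm dt}\|U\|^2$, the claim follows as in the proof of Theorem \ref{thm:diss}.
\end{proof}

\section{Conclusion}\label{sec:con}
For linear conservative equations, minimizing the residual over the hybrid FEM-PINN class dissipates energy at a rate comparable to the squared residual times the memory of the loss. Time marching and causal weights both shorten this memory. In the two settings where we proved matching bounds, segments of fixed length square the time over which a network of a given size stays accurate. The effect is a property of the minimizers, and it is separate from any difficulty in finding them.

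Three questions remain open. We have not shown that gradient descent finds exchange-optimal networks. The square Galerkin systems and the $C^1$ elements of \cite{feng} are not covered by our multiplier. Finally, for nonlinear equations we have proved only a dissipation identity, for quadratic nonlinearities in continuous time. In particular, our results do not explain the benefit of marching for the Allen--Cahn equation.

\appendix
\section{Proof of Lemma \ref{lem:X}}\label{app:X}
We write $\|\cdot\|_E$ for the $L^2$ norm in time over $E$, and recall that $\int_EP_j^2=h_E/(2j+1)$. Put $\gamma_p=(p+1)/\sqrt{4p^2-1}$, so that $\gamma_p\le2/\sqrt3$.

\paragraph{Parts (i) and (ii):}
On $E$ the function $\chi$ is affine with slope $1/w$. By the three-term recurrence, the coefficient of $P_{p+1}$ in $\chi z$ is $\frac{h_E}{2w}\frac{p+1}{2p+1}z_p$, and it is cancelled in \eqref{X}. The polynomial $q_E$ vanishes at both endpoints. This proves (i).

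Since $z'$ has degree at most $p-1$, we have $(Lz)_p=Az_p$. On $[-1,1]$ the Legendre polynomials satisfy $(P_{p+1}-P_{p-1})'=(2p+1)P_p$, so $q_E'=(p+1)P_p$. Hence
\[
wL(Xz)=\Lambda Lz+z-(p+1)z_pP_p-Az_p\,q_E=wX(Lz)+z-(p+1)\Pi z .
\]

\paragraph{Part (iii):}
We have $wXz=\Lambda z-z_pq_E$. By orthogonality,
\begin{align}
\Big|\int_E\ip z{z_pq_E}\Big|&\le\frac{h_E\gamma_p}2\,\|z_{p-1}P_{p-1}\|_E\,\|z_pP_p\|_E\le\frac{h_E}3\|z\|_E^2,\notag\\
\|z_pq_E\|_E^2&=\frac{h_E^2(p+1)^2}{2(2p+3)(2p-1)}\,\|\Pi z\|_E^2\le\frac49h_E^2\|z\|_E^2 .\label{bubble}
\end{align}
Since $h_E\le\Lambda$ on $E$, the first line gives the two-sided bound. The second gives $\|\Lambda^{-1/2}z_pq_E\|_E\le\frac23\|\Lambda^{1/2}z\|_E$, and the remaining bound follows from the triangle inequality.

\paragraph{Part (iv):}
Part (ii) with $A=0$ gives $w(Xc)'=wXc'+c-(p+1)\Pi c$. Also $\int_Ec'\,\Pi c=0$. By (iii) and $\Lambda\ge w$,
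\[
(c,Xc)_w=\tfrac12\big(c(a)^2+c(b)^2\big)+\int_Iw\,(c'Xc'+cXc)\dd t\ge\tfrac12|c|_w^2 .
\]
Now let $w=b-a$. Then $\chi\le2$ and $h_E\le w$, so \eqref{bubble} gives $\|Xz\|_E\le\frac83\|z\|_E$. Moreover,
\begin{equation}\label{sup}
\max_I|c|\le|c(a)|+\sqrt w\,\|c'\|_{L^2(I)}\le\sqrt2\,|c|_w .
\end{equation}
On $E$, the coefficient of $P_{p-1}$ in $c'$ is $2(2p-1)/h_E$ times the coefficient of $P_p$ in $c$. Hence $(p+1)\|\Pi c\|_E\le\frac12h_E\gamma_p\|c'\|_E$. Altogether,
\[
|Xc|_w\le\tfrac83|c|_w+w^{-1/2}\|c-(p+1)\Pi c\|_{L^2(I)}\le\Big(\frac83+\sqrt2+\frac1{\sqrt3}\Big)|c|_w\le5|c|_w .
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:trained}}\label{app:trained}
The constant $C_p$ may change from line to line.

\paragraph{Finite element approximation error:}
Let $\mathcal I$ be Gauss--Lobatto interpolation in time. For $h\le1$, Taylor's formula and scaling give
\begin{equation}\label{interp}
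\|\xi-\mathcal I\xi\|_{W^{1,\infty}}+\|\Pi\,\mathcal I\xi\|_{L^\infty}\le C_ph^p\|\xi\|_{C^{p+1}} .
\end{equation}
Put $\tilde\xi=\mathcal I\xi$ and $v=\E[\tilde\xi\sigma]=\mathcal Iu\in S\otimes D(A)$. Since $A$ is closed,
\[
L(v-u)=\E\big[(\tilde\xi-\xi)'\sigma+(\tilde\xi-\xi)A\sigma\big].
\]
Therefore $\|v-u\|+\|L(v-u)\|+\|\Pi v\|\le C_pBh^p$ at all times. On a segment of standard marching we obtain
\begin{equation}\label{fe}
\Ec(v)^2\le C_pB^2(1+\Delta^2)h^{2p},\qquad \E|\tilde\xi|_w^2\le C_pB^2(1+\Delta^2).
\end{equation}

\paragraph{Frozen neurons:}
For part (b), let $(\xi_m,\sigma_m)$ be independent copies of $(\xi,\sigma)$, and put $v_M=M^{-1}\sum_m\tilde\xi_m\sigma_m$. This function lies in the trial space and has mean $v$. By independence, each of $v_M-v$, $L(v_M-v)$ and $\Pi(v_M-v)$ has mean squared norm at most $C_pB^2/M$ at all times. For both standard marching and dyadic causal weights we have $\Delta\le\Lambda\le2\Delta$. The expected sum of $\Ec(v_M)^2$ over the segments is therefore at most
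\[
C_pB^2\big(K+T\Delta+T/\Delta\big)\big(M^{-1}+h^{2p}\big).
\]
Theorem \ref{thm:squares} now gives (b).

\paragraph{Exchange of one neuron:}
We turn to (a) and fix the $k$th segment. Let $\widehat\J$ be the empirical loss, and put $R_k=\sum_m|c_m|_w^2$. Output-optimality and Lemma \ref{lem:X}(iv) give
\begin{equation}\label{stat}
\widehat\J'(U;c_m\sigma_m)=-\alpha|c_m|_w^2,\qquad 2\widehat\J'(U;XU)\le-\alpha R_k .
\end{equation}
Write $\widehat\J(U+z)=\widehat\J(U)+2\widehat\J'(U;z)+\widehat{\mathcal Q}(z)$. The quadratic form $\widehat{\mathcal Q}$ is nonnegative, and the bounds $|\sigma|,|A\sigma|\le1$ give $\widehat{\mathcal Q}(c\sigma)\le2|c|_w^2$.

Fix a realization of $(\tilde\xi,\sigma)$. Choose $m$ with $|c_m|_w^2\le R_k/M$, and replace $(c_m,\sigma_m)$ by $(c_*,\sigma)$, where
\[
c_*=\frac{10}M\,X\tilde\xi,\qquad |c_*|_w\le\frac{50}M|\tilde\xi|_w .
\]
The objective changes by at least $-\varepsilon$. By the first relation in \eqref{stat},
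\[
\begin{aligned}
-\varepsilon&\le2\widehat\J'(U;c_*\sigma-c_m\sigma_m)+\widehat{\mathcal Q}(c_*\sigma-c_m\sigma_m)+\alpha\big(|c_*|_w^2-|c_m|_w^2\big)\\
&\le2\widehat\J'(U;c_*\sigma)+(\alpha+4)\big(|c_*|_w^2+|c_m|_w^2\big).
\end{aligned}
\]
We multiply by $M/10$, use $\alpha+4\le5\alpha$, and combine with the second relation in \eqref{stat}. This gives
\begin{equation}\label{gap}
2\widehat\J'\big(U;X(U-\tilde\xi\sigma)\big)\le-\frac\alpha2R_k+\frac{1250\,\alpha}M|\tilde\xi|_w^2+\frac{M\varepsilon}{10}.
\end{equation}

\paragraph{Statistical error:}
Let $\ell_k=\sum_m|c_m|_w$, so that $\ell_k^2\le MR_k$. Set $\ell_0=1$ and $R_0=1/M$. By \eqref{sup}, the initial value $g$ is a combination of elements of $\D\cup\{u_0\}$ whose coefficients have absolute sum at most $\sqrt2\,\ell_{k-1}$.

For two terms $z=c\sigma$ and $\bar z=\bar c\bar\sigma$, sampling changes $\ip{z(a)}{\bar z(a)}+\int_Iw\ip{Lz}{L\bar z}$ by at most
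\[
\zeta\Big(|c(a)\bar c(a)|+\int_Iw\,(|c'|+|c|)(|\bar c'|+|\bar c|)\dd t\Big)\le2\zeta|c|_w|\bar c|_w .
\]
By bilinearity and Lemma \ref{lem:X}(iv),
\[
\begin{aligned}
2\big|(\J'-\widehat\J')\big(U;X(U-\tilde\xi\sigma)\big)\big|&\le10\zeta\,\big(2\ell_k+\sqrt2\,\ell_{k-1}\big)\big(\ell_k+|\tilde\xi|_w\big)\\
&\le10\zeta\,\big(4\ell_k^2+\ell_{k-1}^2+2|\tilde\xi|_w^2\big)\\
&\le\frac{2\alpha}5R_k+\frac\alpha{10}R_{k-1}+\frac\alpha{5M}|\tilde\xi|_w^2 ,
\end{aligned}
\]
where the last step uses $100M\zeta\le\alpha$. We add this to \eqref{gap} and take the expectation over $(\tilde\xi,\sigma)$. The result is
\begin{equation}\label{gap2}
2\J'\big(U;X(U-v)\big)\le\frac\alpha{10}(R_{k-1}-R_k)+\frac{1251\,\alpha}M\,\E|\tilde\xi|_w^2+\frac{M\varepsilon}{10}.
\end{equation}

\paragraph{Total error:}
Put $y_0=0$ and, on the $k$th segment $[a,b]$,
\[
y_k=\|U_k(b)-u(b)\|^2,\qquad d_k=\frac12\|U_k(a)-g\|^2+\frac12\int_a^b\Lambda\|r\|^2\dd t .
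\]
Insert \eqref{fe} and \eqref{gap2} in Lemma \ref{lem:local} with $s=b$. Since $M\varepsilon\le B^2/M$,
\[
y_k+\frac\alpha{10}R_k+d_k\le y_{k-1}+\frac\alpha{10}R_{k-1}+C_pB^2(1+\Delta^2)\Big(\frac\alpha M+h^{2p}\Big).
\]
We sum over $k$ and use $R_0=1/M$, $B\ge1$, $\alpha/M\le M^{-1}+100\zeta$ and $K(1+\Delta^2)=K+T^2/K$. It follows that every $y_k$ and every $d_k$ is bounded by the right side of \eqref{main}. Finally, for $t\in I_k$, assumption \eqref{assA} and $\Lambda\ge\Delta$ give
\[
\|e(t)\|\le\sqrt{y_{k-1}}+\|U_k(a)-g\|+\int_a^b\|r\|\dd t\le\sqrt{y_{k-1}}+2\sqrt{d_k}.
\]
This proves (a). \qed

\begin{thebibliography}{99}
\bibitem{raissi} M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.
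\bibitem{feng} X. Feng, H. Shangguan, T. Tang and X. Wan. A hybrid FEM-PINN method for time-dependent partial differential equations. arXiv:2409.02810.
\bibitem{wight} C. L. Wight and J. Zhao. Solving Allen--Cahn and Cahn--Hilliard equations using the adaptive physics informed neural networks. \emph{Commun. Comput. Phys.}, 29:930--954, 2021.
\bibitem{krish} A. Krishnapriyan, A. Gholami, S. Zhe, R. Kirby and M. W. Mahoney. Characterizing possible failure modes in physics-informed neural networks. \emph{Adv. Neural Inf. Process. Syst.}, 34, 2021.
\bibitem{mattey} R. Mattey and S. Ghosh. A novel sequential method to train physics informed neural networks for Allen Cahn and Cahn Hilliard equations. \emph{Comput. Methods Appl. Mech. Engrg.}, 390:114474, 2022.
\bibitem{causal} S. Wang, S. Sankaran and P. Perdikaris. Respecting causality for training physics-informed neural networks. \emph{Comput. Methods Appl. Mech. Engrg.}, 421:116813, 2024.
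\bibitem{rohrhofer} F. M. Rohrhofer, S. Posch, C. G\"o\ss nitzer and B. C. Geiger. On the role of fixed points of dynamical systems in training physics-informed neural networks. \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{cipinn} X. Feng, Z. Sun, T. Tang, X. Wan and T. Zhou. CI-PINN: Causal integral physics-informed neural network for solving evolution equations. arXiv:2609.36615.
\bibitem{deryck} T. De Ryck and S. Mishra. Numerical analysis of physics-informed neural networks and related models in physics-informed machine learning. \emph{Acta Numer.}, 33, 2024.
\bibitem{zhang} H. Zhang, Y. Chen, E. Vanden-Eijnden and B. Peherstorfer. Sequential-in-time training of nonlinear parametrizations for solving time-dependent partial differential equations. arXiv:2404.01145.
\bibitem{rfm} J. Chen, W. E and Y. Luo. The random feature method for time-dependent problems. arXiv:2304.06913.
\bibitem{munoz} J. Mu\~noz-Matute and S. Rojas. Stable time-stepping via residual minimization: finite-element and neural-network approximations for transient parabolic problems. arXiv:2609.27548.
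\bibitem{gmo} J. Gopalakrishnan, I. Muga and N. Olivares. Dispersive and dissipative errors in the DPG method with scaled norms for Helmholtz equation. \emph{SIAM J. Sci. Comput.}, 36:A20--A39, 2014.
\bibitem{parish} E. J. Parish and K. T. Carlberg. Windowed least-squares model reduction for dynamical systems. \emph{J. Comput. Phys.}, 426:109939, 2021.
\bibitem{gu} Y. Gu and M. K. Ng. Deep adaptive basis Galerkin method for high-dimensional evolution equations with oscillatory solutions. \emph{SIAM J. Sci. Comput.}, 44:A3130--A3157, 2022.
\bibitem{jp} C. Johnson and J. Pitk\"aranta. An analysis of the discontinuous Galerkin method for a scalar hyperbolic equation. \emph{Math. Comp.}, 46:1--26, 1986.
\bibitem{jones} L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Ann. Statist.}, 20:608--613, 1992.
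\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.
\bibitem{zeno} B. Misra and E. C. G. Sudarshan. The Zeno's paradox in quantum theory. \emph{J. Math. Phys.}, 18:756--763, 1977.
\bibitem{mohri} M. Mohri, A. Rostamizadeh and A. Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.
\end{thebibliography}

\end{document}
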